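\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem*{Hypothesis}{Randomized exponential time hypothesis}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Optimal convergence for the EIG with many observations]{The optimal super-polynomial convergence rate for the expected information gain with arbitrarily many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected information gain (EIG) of a Bayesian experiment is a nested integral whose outer dimension grows with the number of observations. For analytic models and a fixed number of observations, median randomized quasi-Monte Carlo was recently shown to reach any prescribed algebraic order. We determine the best possible convergence when the number of observations is unrestricted. Let $d$ be the number of parameters and $T=\log(1/\TOL)$. At a bounded signal-to-noise ratio, a weighted double-loop lattice rule meets the tolerance $\TOL$ with work $W=\exp(\mathcal{O}(T^{d/(d+1)}))$, after a compression step that is nearly linear in the number of observations. Its error thus decays like $\exp(-c(\log W)^{1+1/d})$. Under the randomized exponential time hypothesis, no algorithm improves this exponent, although $\mathcal{O}(T^d)$ model evaluations determine the answer. The lower bound comes from an unconditional reduction that counts the solutions of a Boolean formula from EIG values, even with a single parameter. In the large-data limit, the same rate holds with a polynomial prefactor for stably identifiable models and with a quasi-polynomial prefactor in general. For $d\geq2$, the latter is unavoidable under the same hypothesis.
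\\
\textbf{Keywords:} expected information gain $\cdot$ nested integration $\cdot$ super-polynomial convergence $\cdot$ lattice rules $\cdot$ computational complexity
\\
\textbf{AMS subject classifications:} 62F15 $\cdot$ 65D30 $\cdot$ 65D32 $\cdot$ 65Y20 $\cdot$ 68Q17
\end{abstract}

\maketitle

\section{Introduction}

Bayesian optimal experimental design ranks experiments by their expected information gain (EIG)~\cite{Lin56,Rai24}. This quantity is a nested integral. The inner integral runs over $d$ parameters, and the outer one runs over the parameters and the noise in all $d_y$ observations. Double-loop Monte Carlo meets a tolerance $\TOL$ with work $\mathcal{O}(\TOL^{-3})$~\cite{Rya03,Bec18}, and multilevel Monte Carlo needs $\mathcal{O}(\TOL^{-2})$~\cite{God20}. Quasi-Monte Carlo (QMC) methods lower the exponent to about one~\cite{Bar24,Kaa24}, and a multilevel variant lowers it to about $8/9$~\cite{Bar24b}.

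For ordinary integrals of analytic functions, Pan and Owen~\cite{Pan24} proved that the median of linearly scrambled nets with $N$ points converges like $N^{-c\log N}$, where $c$ is inversely proportional to the dimension. Bartuska, Liu, and Tempone~\cite{BLT} carried this rate over to nested integrals with analytic inner and outer integrands. The EIG falls outside that setting because the noise is Gaussian. For analytic models, they obtain any prescribed algebraic order by rescaling each noise variable by a factor $\gamma>\sqrt2$, and they name the large-data limit as a subject for further study. Their importance weight has second moment $(\gamma^2/\sqrt{2\gamma^2-1})^{d_y}$. Like the earlier QMC results, their analysis treats $d_y$ as fixed.

Experiments that record time series or images have few parameters and very many observations. It is therefore natural to ask whether the EIG admits super-polynomial convergence uniformly in $d_y$, and how fast that convergence can be. Two neighboring lines of work leave this open. In statistics, estimating a Gaussian-smoothed entropy from independent samples requires exponentially many samples in $d_y$~\cite{Gol20}, and principal components help when the signal is nearly low-dimensional~\cite{Gre23}. Such lower bounds rest on a lack of information, whereas an analytic model is determined to high accuracy by few evaluations. In complexity theory, computing many digits of an integral is $\#\mathrm{P}$-hard for smooth integrands~\cite{Fri84}, but takes polynomial time for analytic integrands in fixed dimension~\cite{Kaw15}.

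In this work, we answer both questions. Write $T=\log(1/\TOL)$. Our contributions are the following:
\begin{enumerate}
\item[(i)] we construct a deterministic double-loop lattice estimator whose work at a bounded signal-to-noise ratio is $\exp(\mathcal{O}(T^{d/(d+1)}))$, apart from a compression step that is nearly linear in $d_y$ (Theorem~\ref{thm:upper});
\item[(ii)] we reduce the counting of satisfying assignments to the EIG of analytic models (Theorem~\ref{thm:reduction}), and deduce that the order $T^{d/(d+1)}$ is optimal among all algorithms under the randomized exponential time hypothesis (Theorem~\ref{thm:lower});
\item[(iii)] we determine the price of this convergence in the large-data limit for $d\geq2$, under the same hypothesis and up to a factor $\log\log d_y$ in the exponent (Corollary~\ref{cor:large}).
\end{enumerate}
For one parameter, the optimal error after work $W$ is $W^{-\Theta(\log W)}$. A rate of the form found in~\cite{Pan24,BLT} for one particular method is thus, in this case, a property of the problem itself.

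Several of our tools are known. The upper bound uses dimension reduction of the data, as in~\cite{Gre23}, anisotropic approximation of analytic functions~\cite{Gri16}, and reconstructing rank-1 lattices~\cite{Kam13,Kuo21}. The lower bound uses polynomial interpolation~\cite{Val79} and the idea of encoding combinatorial problems as integrals of powers of polynomials~\cite{Bar07,Bal11}. Its main new step is to realize such an integral, in $\Theta(m)$ Gaussian variables, as a Taylor coefficient of the EIG of a model with $d$ parameters and frequencies of order $m^{1/d}$.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:upper} defines and analyzes the estimator. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:large} treats the large-data limit, and Section~\ref{sec:conclusion} lists open questions. Three technical lemmas are proved in the appendices.

\section{Background}\label{sec:background}

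For complex vectors, $|\cdot|$ is the Euclidean norm and $u\cdot v=\sum_ju_jv_j$ is the bilinear product, without conjugation. We write $e(t)=\exp(2\pi\ii t)$, and $\mathsf{T}_k$ is the Chebyshev polynomial of degree $k$.

\subsection{Expected information gain}
We consider the data model
\[
Y=G(\theta)+Z,\qquad \theta\sim\mathcal{U}([0,1]^d),\qquad Z\sim\mathcal{N}(0,I_{d_y}),
\]
where $\theta$ and $Z$ are independent. A general noise covariance $\Sigma$ is covered by replacing $G$ with $\Sigma^{-1/2}G$. The EIG is the mutual information of $\theta$ and $Y$. With $u=G(\theta)-G(x)$, it equals
\begin{equation}\label{eq:eig}
\EIG(G)=-\E[F(\theta,Z)],\quad F=\log J,\quad J(\theta,z)=\int_{[0,1]^d}e^{-z\cdot u-\frac12u\cdot u}\di x .
\end{equation}
It does not change when $G$ is composed with a linear isometric embedding.

We also need the EIG for a prior density $p$. The mutual information is the mean Kullback--Leibler divergence of the law of $Y$ given $\theta$ from that of $Z$, minus the divergence of the law of $Y$ from that of $Z$. Hence,
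\begin{equation}\label{eq:eig2}
\begin{aligned}
\EIG(G,p)&=\frac12\int|G|^2p\di x-\E[\Lambda(Z)\log\Lambda(Z)],\\
\Lambda(z)&=\int e^{z\cdot G(x)-\frac12G(x)\cdot G(x)}p(x)\di x .
\end{aligned}
\end{equation}
The next lemma follows from a standard derivative identity for Gaussian channels; compare~\cite{Guo05}.

\begin{Lemma}[Stability in the model]\label{lem:stable}
For bounded measurable $G_0$ and $G_1$,
\[
|\EIG(G_1)-\EIG(G_0)|\leq2\max\{\sup|G_0|,\sup|G_1|\}\,\sup|G_1-G_0| .
\]
\end{Lemma}
\begin{proof}
Let $\dot G=G_1-G_0$ and $G_t=G_0+t\dot G$. Draw $\theta'$ from the posterior given $Y=G_t(\theta)+Z$, and set $Z'=Y-G_t(\theta')$. Then $(\theta',Z')$ has the law of $(\theta,Z)$. The $t$-derivative of $F$ is bounded by a multiple of $1+|Z|$, so we may differentiate~\eqref{eq:eig}:
\[
\frac{\mathrm d}{\mathrm dt}\EIG(G_t)=\E\big[Z'\cdot(\dot G(\theta)-\dot G(\theta'))\big]=\E\big[(G_t(\theta)-G_t(\theta'))\cdot\dot G(\theta)\big].
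\]
The last step uses $\E[Z'\cdot\dot G(\theta')]=\E[Z\cdot\dot G(\theta)]=0$. Integration over $t\in[0,1]$ gives the claim.
\end{proof}

\subsection{Model assumptions and computational work}
Fix $d\geq1$ and $\eta>0$, and let $\Omega_\eta=\{x\in\mathbb{C}^d:\operatorname{dist}(x_i,[0,1])<\eta\text{ for all }i\}$. Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $\eta$ and may change from line to line. Numbered constants keep their values. Let $3\leq\kappa\leq A$ be integers, and let $T\geq3$.

\begin{Assumption}[Analytic model]\label{asu:analytic}
The map $G:[0,1]^d\to\mathbb{R}^{d_y}$ extends holomorphically to $\Omega_\eta$, and $|G|\leq A$ there.
\end{Assumption}
By Taylor's theorem and Cauchy's estimate, this is the model assumption of~\cite[Assumption 4]{BLT} up to a change of constants. We call $A$ the signal-to-noise ratio.

\begin{Assumption}[Condition number]\label{asu:ident}
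For all $x,x'\in[0,1]^d$,
\[
A\|x-x'\|_\infty\leq\kappa\max\{1,|G(x)-G(x')|\}.
\]
\end{Assumption}
Assumption~\ref{asu:ident} always holds with $\kappa=A$, so it excludes no model. We call a family of models stably identifiable if $\kappa$ stays bounded as $A$ grows.

Work means the worst-case number of bit operations on a random-access machine. An algorithm receives $d_y$, $A$, $\kappa$, and a dyadic $\TOL$. It may request the value of $G$ at a dyadic point to any number of digits, and it pays only for writing the request and reading the answer. It \emph{meets the tolerance} if its output is within $\TOL$ of $\EIG(G)$, with probability at least $2/3$ in the randomized case. A root mean squared error of $\TOL/2$ is sufficient for this.

\section{Double-loop lattice estimator definition and error splitting}\label{sec:upper}

In this section, Assumptions~\ref{asu:analytic} and~\ref{asu:ident} hold and $L=\lceil T+\log A\rceil$.

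\subsection{Compression of the data}
We first rotate the data so that the influence of the coordinates decays rapidly.

\begin{Lemma}[Compressed model]\label{lem:compress}
There are constants $C_0\geq1$, $c_0>0$, and $\eta'>0$ and a polynomial map $P:[0,1]^d\to\mathbb{R}^s$ of degree at most $CL$, with $1\leq s\leq\min\{d_y,CL^d\}$, such that
\begin{enumerate}
\item[(a)] $|\EIG(P)-\EIG(G)|\leq\TOL/8$;
\item[(b)] $|\nabla P_j|\leq CAe^{-c_0j^{1/d}}$ on $\Omega_{\eta'}$;
\item[(c)] $|P_j(x)-P_j(x')|\leq\beta_j\max\{1,|P(x)-P(x')|\}$ for $x,x'\in[0,1]^d$, where $\beta_j=\min\{1,C_0\kappa e^{-c_0j^{1/d}}\}$.
\end{enumerate}
The coefficients of $P$ can be computed to $\ell$ digits with $CL^d$ evaluations of $G$ and work $d_y(L+\ell+\log d_y)^C$.
\end{Lemma}
The proof is in Appendix~\ref{app:compress}. We may take $c_0$ to be rational. For the rest of this section, $u$, $J$, and $F$ refer to $P$ instead of $G$. The next lemma gives a complex neighborhood on which the inner integral has no zeros. This neighborhood is very wide in all but a few noise coordinates.

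\begin{Lemma}[Zero-free region of the inner integral]\label{lem:holo}
There is a constant $c_1>0$ with the following property. Let $\theta\in[0,1]^d$, $z\in\mathbb{R}^s$, and $H\geq|z|^2+\log A$. Then $|F(\theta,z)|\leq CH$, and
\[
\left|\frac{J(\theta+\omega,z+\zeta)}{J(\theta,z)}-1\right|\leq\frac12
\]
for all $\omega\in\mathbb{C}^d$ and $\zeta\in\mathbb{C}^s$ with $\|\omega\|_\infty\leq c_1/(AH)$ and $\sum_j\beta_j|\zeta_j|\leq c_1/H$.
\end{Lemma}
The proof is in Appendix~\ref{app:holo}.

\subsection{Estimator definition}
Let $C_1,\ldots,C_5$ be large integer constants, to be chosen in this order. Set
\[
b=\lceil C_1\sqrt L\rceil,\qquad H=sb^2+\log A,\qquad D=d+s,
\]
so that $H\leq L^C$. Let $\bar Z$ be a standard Gaussian vector conditioned to lie in $[-b,b]^s$. Define the periodic outer integrand $h(y)=F(\theta(y),z(y))$ for $y\in\mathbb{R}^D$ by
\[
\theta_i(y)=\tfrac12(1+\cos2\pi y_i),\qquad z_j(y)=b\cos2\pi y_{d+j}.
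\]
With $j_0=\lceil(C_3\log(\kappa L))^d\rceil$, set
\begin{equation}\label{eq:widths}
a_i=\frac{1}{AL^{C_2}}\quad(i\leq d),\qquad
a_{d+j}=\begin{cases}L^{-C_2},&j\leq j_0,\\ \frac{c_0}{2}\lfloor j^{1/d}\rfloor,&j>j_0.\end{cases}
\end{equation}
Write $\|k\|_a=\sum_{l=1}^Da_l|k_l|$. The set of retained frequencies is
\[
\cK=\{k\in\mathbb{Z}^D:\|k\|_a\leq R\},\qquad R=C_4\lceil L+j_0\log L\rceil .
\]

Choose a prime $N$ with $4D|\cK|^2<N\leq8D|\cK|^2$. Call $g\in\{0,\ldots,N-1\}$ \emph{good} if the map $k\mapsto\sum_lk_lg^{l-1}\bmod N$ is injective on $\cK$. If $k\in\cK$, then $\cK$ contains $2|k_l|+1$ points on the $l$th axis. Hence, for distinct $k,k'\in\cK$, all entries of $k-k'$ are smaller than $N$ in modulus. The polynomial $\sum_l(k_l-k'_l)g^{l-1}$ is therefore nonzero modulo $N$ and has fewer than $D$ roots. It follows that fewer than $D|\cK|^2/2<N/8$ values of $g$ are not good. We find a good value by exhaustive search and use the outer nodes
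\[
y^{(n)}=\frac nN(1,g,\ldots,g^{D-1})\bmod1,\qquad 1\leq n\leq N .
\]

The vector $\xi=(2\theta-1,\bar Z/b)\in[-1,1]^D$ has independent components. Define the weight function
\[
w(y)=\sum_{k\in\cK}\mu_k\,e(-k\cdot y),\qquad \mu_k=\prod_{l=1}^D\E[\mathsf{T}_{|k_l|}(\xi_l)].
\]
It is real, and $|w|\leq|\cK|$. For the inner loop, let $J_M$ be the approximation of $J$ by the tensor Clenshaw--Curtis rule with $M=(AL^{C_5}+1)^d$ nodes, and let $h_M(y)=\log J_M(\theta(y),z(y))$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat{\EIG}=-Q_N[h_M],\qquad Q_N[\phi]=\frac1N\sum_{n=1}^Nw(y^{(n)})\,\phi(y^{(n)}).
\end{equation}
Its error splits into model, truncation, outer, and inner parts:
\begin{equation}\label{eq:split}
\begin{aligned}
\EIG(G)-\widehat{\EIG}={}&\underbrace{\EIG(G)-\EIG(P)}_{\cE_{\rm mod}}+\underbrace{\E[F(\theta,\bar Z)]-\E[F(\theta,Z)]}_{\cE_{\rm tr}}\\
&+\underbrace{Q_N[h]-\E[F(\theta,\bar Z)]}_{\cE_{\rm out}}+\underbrace{Q_N[h_M-h]}_{\cE_{\rm in}} .
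\end{aligned}
\end{equation}

\subsection{Error and work bounds}

\begin{Lemma}[Outer error and number of frequencies]\label{lem:outer}
If $C_2$, $C_3$, and $C_4$ are large enough, then $|\cE_{\rm out}|\leq\TOL/8$ and
\begin{equation}\label{eq:count}
\log|\cK|\leq C\big(T^{\frac d{d+1}}+\log A+(\log\kappa)^d\log\log\kappa\big).
\end{equation}
\end{Lemma}
\begin{proof}
For large $C_2$ and $C_3$, the choice~\eqref{eq:widths} gives
\[
e^{a_i}-1\leq\frac{c_1}{AH}\quad(i\leq d),\qquad b\,\beta_j(e^{a_{d+j}}-1)\leq\frac{c_1}{sH}\quad(j\leq s).
\]
For $j\leq j_0$, this uses $\beta_j\leq1$. For $j>j_0$, it uses $\beta_je^{a_{d+j}}\leq C_0\kappa(\kappa L)^{-c_0C_3/2}$. Moreover, $|\cos(x+\ii x')-\cos x|\leq e^{|x'|}-1$ for real $x$ and $x'$. Thus, Lemma~\ref{lem:holo}, applied at the point given by $\operatorname{Re}y$, shows that the entire function $J(\theta(y),z(y))$ has positive real part whenever $2\pi|\operatorname{Im}y_l|\leq a_l$ for all $l$. Its principal logarithm extends $h$ to a periodic holomorphic function on this polystrip, bounded by $CH$. Shifting contours bounds the Fourier coefficients of $h$:
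\begin{equation}\label{eq:fourier}
|\hat h(k)|\leq CHe^{-\|k\|_a}.
\end{equation}

For $0<\lambda\leq1$, let
\[
S(\lambda)=\sum_{k\in\mathbb{Z}^D}e^{-\lambda\|k\|_a}=\prod_{l=1}^D\coth(\lambda a_l/2).
\]
For $l\leq d+j_0$, we use $\coth(t/2)\leq1+2/t$. The logarithms of the other factors sum to at most $\int_0^\infty\log\coth(c\lambda t^{1/d})\di t=C\lambda^{-d}$. Hence,
\begin{equation}\label{eq:partition}
\log S(\lambda)\leq C\big(\log A+j_0\log(L/\lambda)+\lambda^{-d}\big),\qquad|\cK|\leq e^{\lambda R}S(\lambda).
\end{equation}

Let $y^*_l=\pm\arccos(\xi_l)/(2\pi)$, with independent fair signs. Then $h(y^*)=F(\theta,\bar Z)$ and $\E[e(k\cdot y^*)]=\mu_k$. Since $g$ is good, $Q_N$ also maps $y\mapsto e(k\cdot y)$ to $\mu_k$ for every $k\in\cK$. Only the remaining frequencies contribute to the outer error. By~\eqref{eq:fourier} and~\eqref{eq:partition},
\[
|\cE_{\rm out}|\leq(1+|\cK|)\,CH\sum_{k\notin\cK}e^{-\|k\|_a}\leq CH\,e^{R/4}S(\tfrac14)\,e^{-3R/4}S(\tfrac14).
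\]
This is at most $\TOL/8$ for large $C_4$.

To count the frequencies, take $\lambda=R^{-1/(d+1)}$ in~\eqref{eq:partition}. Since $R\leq L^C$,
\[
\log|\cK|\leq C\big(R^{\frac d{d+1}}+\log A+j_0\log L\big)\leq C\big(L^{\frac d{d+1}}+\log A+j_0\log L\big).
\]
Here, $j_0\log L\leq C(\log\kappa)^d\log L+C(\log L)^{d+1}$, and the last term is at most $CL^{d/(d+1)}$. If $L\leq(\log\kappa)^{d+2}$, then $\log L\leq C\log\log\kappa$. Otherwise, $(\log\kappa)^d\log L\leq CL^{d/(d+1)}$. Finally, $L^{d/(d+1)}\leq C(T^{d/(d+1)}+\log A)$, which proves~\eqref{eq:count}.
\end{proof}

\begin{Theorem}[Super-polynomial convergence, uniformly in the data dimension]\label{thm:upper}
Let Assumptions~\ref{asu:analytic} and~\ref{asu:ident} hold. The deterministic estimator~\eqref{eq:estimator} meets the tolerance with at most $C(T+\log A)^d$ evaluations of $G$ and with work at most
\begin{equation}\label{eq:work}
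d_y\big(T+\log(Ad_y)\big)^C+A^C\exp\Big(C\big[T^{\frac d{d+1}}+(\log\kappa)^d\log\log\kappa\big]\Big).
\end{equation}
The constant $C$ depends only on $d$ and $\eta$.
\end{Theorem}
For fixed $A$, the error after spending work $W$ on the second stage is therefore at most $\exp(-c(\log W)^{1+1/d})$ for large $W$, whatever the value of $d_y$.

\begin{proof}
Lemmas~\ref{lem:compress} and~\ref{lem:outer} bound the model and outer errors in~\eqref{eq:split} by $\TOL/8$ each.

For the truncation error, let $q=\mathbb{P}(Z\notin[-b,b]^s)\leq2se^{-b^2/2}$. The bound $|F|\leq C(|z|^2+\log A)$ and the Cauchy--Schwarz inequality give
\[
|\cE_{\rm tr}|\leq CqH+C\sqrt q\,(s+\log A).
\]
This is at most $\TOL/8$ for large $C_1$.

For the inner error, fix a real outer node. If $x\in\mathbb{C}^d$ is within $c/A$ of the cube, then $|\operatorname{Im}u|\leq1$ by Lemma~\ref{lem:compress}(b). The integrand in~\eqref{eq:eig} then has modulus at most $\exp((|z|^2+1)/2)\leq e^H$. Its Chebyshev coefficient of index $\alpha$ is thus at most $Ce^{H-c\|\alpha\|_1/A}$ in modulus. The Clenshaw--Curtis rule has positive weights and is exact up to degree $AL^{C_5}$ in each variable~\cite{Tre13}. Therefore,
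\[
|J_M-J|\leq CA^d\exp(H-cL^{C_5}),\qquad J\geq e^{-CH}.
\]
Since $H$ and $\log|\cK|$ are at most $L^C$, a large $C_5$ gives $|h_M-h|\leq\TOL/(8|\cK|)$. Hence, $|\cE_{\rm in}|\leq\TOL/8$.

It remains to account for rounding and work. The moments $\E[\mathsf{T}_k(\xi_l)]$ are explicit rational numbers for $l\leq d$. For $l>d$, they are needed only for $k\leq L^C$ and follow from termwise integration of the exponential series. Every sum that we form has at most $\exp(L^C)$ terms of modulus at most $\exp(L^C)$. Logarithms and reciprocals are taken only of numbers larger than $\exp(-L^C)$. Thus, $L^C$ digits keep the rounding error below $\TOL/2$. Computing $P$ to this precision gives the first term in~\eqref{eq:work}. Listing $\cK$, finding $N$ and $g$, and evaluating~\eqref{eq:estimator} take work polynomial in $AL|\cK|$. By~\eqref{eq:count}, this gives the second term.
\end{proof}

\begin{Remark}[Median version]
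The search for $g$ can be omitted, in the spirit of~\cite{God22}. A uniformly random $g$ is good with probability at least $7/8$. The median of $2r-1$ independent estimates therefore misses the tolerance with probability at most $\binom{2r-1}{r}8^{-r}\leq2^{-r}$.
\end{Remark}

\section{Lower bounds for expected information gain estimation}\label{sec:lower}

Theorem~\ref{thm:upper} uses only polynomially many model evaluations in $T$. A matching lower bound therefore cannot come from counting evaluations. We show instead that the EIG contains a hard counting problem.

\subsection{Counting with Gaussian moments}
We call a 3-CNF formula \emph{normalized} if every clause contains three distinct variables and every variable occurs in at least two clauses. Any 3-CNF formula can be normalized by removing tautologies, padding short clauses with new variables in all sign patterns, and listing every clause twice. This multiplies the number of clauses by at most a constant and the number of satisfying assignments by a known power of two. From now on, $\varphi$ is a normalized formula with $m\geq2$ clauses and $\#\varphi$ satisfying assignments.

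\begin{Lemma}[A Gaussian moment that counts solutions]\label{lem:moment}
One can compute in polynomial time numbers $\gamma_j=\pm2^{-11}$ and vectors $v_j\in\mathbb{Z}[\ii]^{14m}$, $1\leq j\leq1792m$, with $v_j\cdot v_j=0$ and $|v_j|=4$, such that
\begin{equation}\label{eq:waring}
f(z)=\frac1{7!}\sum_j\gamma_j(z\cdot v_j)^8
\end{equation}
satisfies $\E[f(Z)^m]=16^m\,m!\,\#\varphi$ for $Z\sim\mathcal{N}(0,I_{14m})$.
\end{Lemma}
\begin{proof}
Group the $14m$ real coordinates into $7m$ complex variables of the form $X=z+\ii z'$. Number the clauses by $r\in\mathbb{Z}/m\mathbb{Z}$. Assign one variable $X_r$ to each clause. Assign two variables $X_{r,\nu,0}$ and $X_{r,\nu,1}$ to each occurrence of a Boolean variable $\nu$ in a clause $r$. Let $r^+(\nu)\neq r$ be the next clause, in cyclic order, that contains $\nu$. Define
\[
f=\sum_r\sum_\sigma\overline{X_r}\,X_{r+1}\prod_{\nu\in r}\overline{X_{r,\nu,\sigma(\nu)}}\;X_{r^+(\nu),\nu,\sigma(\nu)},
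\]
where $\sigma$ runs through the seven assignments to the variables of clause $r$ that satisfy it.

For Gaussian arguments, the variables $X$ are independent, $\E|X|^2=2$, and $\E[X^k\overline X{}^{\,l}]=0$ unless $k=l$. Expand $f^m$ and consider a product with $n_r$ factors from clause $r$. The variable $X_r$ appears in it as $X_r^{n_{r-1}}\overline{X_r}{}^{\,n_r}$. A nonzero expectation requires all $n_r$ to be equal, and hence equal to one. The product then selects one assignment $\sigma_r$ for each clause. Its expectation vanishes unless $\sigma_r(\nu)=\sigma_{r^+(\nu)}(\nu)$ for all occurrences, that is, unless the $\sigma_r$ come from one satisfying assignment of $\varphi$. In that case, the expectation is $2^{4m}$. Each selection occurs in $m!$ orders, which proves the moment identity.

Each of the $7m$ monomials of $f$ is a product of linear forms $\lambda_1,\ldots,\lambda_8$ on disjoint pairs of coordinates, with coefficient vectors $(1,\pm\ii)$. The polarization identity
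\[
\lambda_1\cdots\lambda_8=\frac1{2^8\,8!}\sum_{\varepsilon\in\{\pm1\}^8}\varepsilon_1\cdots\varepsilon_8\,(\varepsilon_1\lambda_1+\cdots+\varepsilon_8\lambda_8)^8
\]
gives~\eqref{eq:waring}. Each resulting vector satisfies $v\cdot v=8(1+\ii^2)=0$ and $|v|^2=16$.
\end{proof}

\subsection{Embedding the moment in an analytic model}
The next lemma stores the $\mathcal{O}(m)$ vectors $v_j$ in a trigonometric polynomial of degree $\mathcal{O}(m^{1/d})$. The frequencies are arranged so that $f$ is the leading term in the response of the evidence to a cosine perturbation of the prior.

\begin{Lemma}[Trigonometric embedding]\label{lem:embed}
There is a trigonometric polynomial $V:\mathbb{R}^d\to\mathbb{C}^{14m}$ with the following properties. Its frequencies are bounded by $Cm^{1/d}$. Its coefficients are computable in polynomial time, and their norms sum to at most $Cm^2$. For every $z\in\mathbb{R}^{14m}$, as $\lambda\to0$,
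\begin{equation}\label{eq:leading}
\int_{[0,1]^d}e^{\lambda z\cdot V(x)-\frac12\lambda^2V(x)\cdot V(x)}\,2\cos(2\pi x_1)\di x=\lambda^8f(z)+\mathcal{O}(\lambda^9).
\end{equation}
\end{Lemma}
\begin{proof}
Let $n=\lceil(1792m)^{1/d}\rceil$ and $\Gamma=\{0,\frac1n,\ldots,\frac{n-1}n\}^d$. Index the pairs $(\gamma_j,v_j)$ by points $\xi\in\Gamma$, and put $\gamma_\xi=0$ and $v_\xi=0$ at unused points. The discrete Fourier transform gives vectors $u_k$, with $|u_k|\leq4$, such that
\[
U(x)=e(8nx_1)\sum_{k\in\{0,\ldots,n-1\}^d}u_k\,e(k\cdot x)
\]
satisfies $U(\xi)=v_\xi$ on $\Gamma$. A product of seven components of $U$ has all its frequencies in
\[
\mathcal{B}=\mathbb{Z}^d\cap\big([56n,63n)\times[0,7n)^{d-1}\big).
\]
Define
\[
U^*(x)=\sum_{\xi\in\Gamma}\gamma_\xi v_\xi\sum_{k\in\mathcal{B}}e(k\cdot(\xi-x)),\qquad V(x)=U(3x)+e(-x_1)\,U^*(3x).
\]
The bounds on the frequencies and coefficients follow from $n^d\leq Cm$. For every vector-valued trigonometric polynomial $\phi$ with frequencies in $\mathcal{B}$,
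\begin{equation}\label{eq:reproduce}
\int\phi(x)\cdot U^*(x)\di x=\sum_{\xi\in\Gamma}\gamma_\xi\,\phi(\xi)\cdot v_\xi .
\end{equation}

Let $\Pi$ be a homogeneous polynomial of degree at most eight. Expand the product $\Pi(V(x))\,(e(x_1)+e(-x_1))$. Consider a term with $r$ factors from the first summand of $V$, $r'$ factors from the second, and the factor $e(\pm x_1)$. Its frequencies in $x_1$ are congruent to $-r'\pm1$ modulo $3$, and they are at most $3(9nr-56nr')-r'+1$. There are three cases.
\begin{itemize}
\item If $r'=0$, the frequencies are nonzero modulo $3$.
\item If $r'\geq1$ and $r\leq6$, the frequencies are negative.
\item If $r'=1$ and $r=7$, only the sign $+$ gives frequencies divisible by $3$.
\end{itemize}
Hence, $\int\Pi(V)\,2\cos(2\pi x_1)\di x=0$ if $\deg\Pi<8$. If $\deg\Pi=8$, then periodicity, \eqref{eq:reproduce}, and Euler's identity show that this integral equals
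\[
\int\nabla\Pi(U(3x))\cdot U^*(3x)\di x=\sum_\xi\gamma_\xi\nabla\Pi(v_\xi)\cdot v_\xi=8\sum_\xi\gamma_\xi\Pi(v_\xi).
\]
Apply this to the homogeneous parts of $v\mapsto\exp(z\cdot v-\frac12v\cdot v)$. Because $v_\xi\cdot v_\xi=0$, the part of degree eight takes the value $(z\cdot v_\xi)^8/8!$ at $v_\xi$. Together with~\eqref{eq:waring}, this proves~\eqref{eq:leading}.
\end{proof}

The map $V$ is complex, whereas an experiment must be real. Write $V=V'+\ii V''$ with real trigonometric polynomials $V'$ and $V''$. For $t=(t_1,t_2,t_3)$, define
\begin{equation}\label{eq:family}
G_t=t_1V'+t_2V'',\qquad p_t(x)=1+2t_3\cos(2\pi x_1).
\end{equation}
For small real $t$, these are a real model and a prior density. Set $K=9m$. For a polynomial $\Pi$ in $t$, let $\mathcal{L}(\Pi)$ be the coefficient of $\lambda^{8m}\epsilon^m$ in $\Pi(\lambda,\ii\lambda,\epsilon)$. Then $|\mathcal{L}(\Pi)|$ is at most the sum of the moduli of the coefficients of $\Pi$ of total degree $K$.

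\begin{Lemma}[Taylor polynomial of the EIG]\label{lem:taylor}
There is a polynomial $\Pi$ of total degree less than $2K$ such that
\[
|\EIG(G_t,p_t)-\Pi(t)|\leq m^{Cm}\|t\|_\infty^{2K}\quad\text{for real $t$ with }\|t\|_\infty\leq cm^{-2},
\]
and
\[
\mathcal{L}(\Pi)=(-1)^{m+1}\,16^m\,(m-2)!\;\#\varphi .
\]
\end{Lemma}
The proof is in Appendix~\ref{app:taylor}.

\begin{Theorem}[Counting reduces to the EIG]\label{thm:reduction}
For every $d\geq1$ and $\eta>0$, there is a constant $C_6$ with the following property. Let $\varphi$ be a normalized formula with $m$ clauses, and let $\tau=2^{-l}\leq m^{-C_6}$ with $l\in\mathbb{N}$. There are $(18m)^3$ models with the uniform prior and $d_y=14m$ such that
\begin{enumerate}
\item[(a)] each model is holomorphic on $\Omega_\eta$ and bounded there by $\tau\exp(C_6m^{1/d})$;
\item[(b)] given $\varphi$ and $l$, each model can be evaluated to $\ell$ digits in time polynomial in $m$, $l$, and $\ell$;
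\item[(c)] $\#\varphi$ can be computed, in time polynomial in $m$ and $l$, from any approximations of the EIGs of these models with error at most $\tau^{18m}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We use the parameters $t\in\tau\{0,\ldots,2K-1\}^3$. For large $C_6$, they lie in the range of Lemma~\ref{lem:taylor} and satisfy $|t_3|\leq\frac14e^{-2\pi(\eta+1)}$.

We first return to the uniform prior. The distribution function of $x_1$ under $p_t$ is $x_1+(t_3/\pi)\sin(2\pi x_1)$. Its inverse $\Psi(\theta_1)$ is the fixed point of
\[
x\mapsto\theta_1-\frac{t_3}{\pi}\sin(2\pi x).
\]
For $|\operatorname{Im}\theta_1|<\eta$, this map sends the disc $|x-\theta_1|\leq1$ into itself with Lipschitz constant at most $1/2$. The iterates starting from $\theta_1$ are holomorphic in $\theta_1$ and converge uniformly and geometrically. Thus, $\Psi$ is holomorphic on this strip, satisfies $|\operatorname{Im}\Psi|\leq\eta+1$, and is computable in polynomial time. Our models are
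\[
\widetilde G_t(\theta)=G_t(\Psi(\theta_1),\theta_2,\ldots,\theta_d).
\]
Mutual information is invariant under a bijective change of parameters, so $\EIG(\widetilde G_t)=\EIG(G_t,p_t)$. By Lemma~\ref{lem:embed}, $|\widetilde G_t|\leq C\tau m^3\exp(Cm^{1/d})$ on $\Omega_\eta$. This proves (a) and (b).

For (c), interpolate the given approximations by a polynomial $\widetilde\Pi$ of degree less than $2K$ in each variable. By Lemma~\ref{lem:taylor}, $|\widetilde\Pi-\Pi|\leq m^{Cm}\tau^{2K}$ on the grid. For each Lagrange polynomial of the nodes $0,\ldots,2K-1$, the moduli of the coefficients sum to at most $(2K)!$. Scaling the grid by $\tau$ multiplies the coefficients of total degree $K$ by $\tau^{-K}$. Since interpolation reproduces $\Pi$,
\[
|\mathcal{L}(\widetilde\Pi)-\mathcal{L}(\Pi)|\leq\tau^{-K}\big(2K\,(2K)!\big)^3m^{Cm}\tau^{2K}\leq m^{Cm}\tau^{9m}.
\]
This is less than $1/2$ for large $C_6$. Rounding $\mathcal{L}(\widetilde\Pi)$ gives the integer $\mathcal{L}(\Pi)$, and hence $\#\varphi$. Only the first $\mathcal{O}(ml)$ digits of the approximations are needed, and the interpolation is carried out in exact rational arithmetic.
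\end{proof}

Taking $l$ to be a large multiple of $m^{1/d}$ shows that computing a prescribed number of digits of the EIG is $\#\mathrm{P}$-hard. This holds even for $d=1$ and $A=3$.

\subsection{Optimality of the convergence rate}
To turn the reduction into a rate, we use a standard conjecture of complexity theory~\cite{Imp01,Del14}.

\begin{Hypothesis}
There is $\delta_0>0$ such that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $m$ clauses in time $\mathcal{O}(2^{\delta_0m})$.
\end{Hypothesis}
The hypothesis is usually stated with the number of variables in place of $m$. The two forms are equivalent by the sparsification lemma of Impagliazzo, Paturi, and Zane~\cite{Imp01}.

\begin{Theorem}[Lower bounds for all algorithms]\label{thm:lower}
Assume the randomized exponential time hypothesis. For every $d\geq1$ and $\eta>0$, there is $\delta>0$ such that no deterministic or randomized algorithm meets the tolerance
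\begin{enumerate}
\item[(a)] for all models satisfying Assumption~\ref{asu:analytic} with $A=3$, with work
\[
\mathcal{O}\Big(\exp\big(\delta\big[d_y+T^{\frac d{d+1}}\big]\big)\Big);
\]
\item[(b)] for all $A$ and all models satisfying Assumption~\ref{asu:analytic}, with work
\[
\mathcal{O}\Big(\exp\big(\delta\big[d_y+(\log A)^d+T/\log T\big]\big)\Big).
\]
\end{enumerate}
\end{Theorem}
Part (a) shows that the term $T^{d/(d+1)}$ in~\eqref{eq:work} is optimal up to the constant, even if an arbitrary polynomial factor in $d_y$ is allowed. Part (b) shows that, for $\kappa=A$, the other term in the exponent is optimal up to the factor $\log\log\kappa$.

\begin{proof}
Suppose that such an algorithm exists, and let $\varphi$ be a normalized formula with $m$ clauses. We apply Theorem~\ref{thm:reduction} with $\TOL=\tau^{18m}$ and $\kappa=A$.

For (a), let $\tau$ be the largest power of two below both $m^{-C_6}$ and $\exp(-C_6m^{1/d})$. The models are then bounded by one on $\Omega_\eta$, and $T\leq Cm^{1+1/d}$. Hence,
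\[
d_y+T^{\frac d{d+1}}\leq Cm .
\]
For (b), let $\tau$ be the largest power of two below $m^{-C_6}$, and let $A=\lceil3\exp(C_6m^{1/d})\rceil$. Then $m\leq T\leq Cm\log m$, and so
\[
d_y+(\log A)^d+T/\log T\leq Cm .
\]

In both cases, one run of the algorithm takes work $\mathcal{O}(e^{C\delta m})$. We answer its requests for model values using Theorem~\ref{thm:reduction}(b), in time polynomial in $m$ and in that work. For each model, we take the median of $\mathcal{O}(\log m)$ runs. With probability at least $2/3$, all $(18m)^3$ medians are within $\TOL$ of the true values, and Theorem~\ref{thm:reduction}(c) then yields $\#\varphi$. The total time is $\mathcal{O}(m^Ce^{C\delta m})$, with $C$ independent of $\delta$. For small $\delta$, this contradicts the hypothesis.
\end{proof}

\section{The large-data limit}\label{sec:large}

When observations of fixed quality accumulate, the signal-to-noise ratio grows with their number. Call $G$ a \emph{large-data model} if each component is holomorphic and bounded by one on $\Omega_\eta$. For $d_y\geq9$, such a model satisfies Assumption~\ref{asu:analytic} with $A=\lceil\sqrt{d_y}\,\rceil$.

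\begin{Corollary}[Work in the large-data limit]\label{cor:large}
Consider large-data models with $d_y\geq9$.
\begin{enumerate}
\item[(a)] For fixed $\kappa$, the tolerance can be met for all models satisfying Assumption~\ref{asu:ident} with work $\mathcal{O}\big(d_y^C\exp(CT^{d/(d+1)})\big)$.
\item[(b)] It can be met for all models with work
\[
\exp\Big(C\big[(\log d_y)^d\log\log d_y+T^{\frac d{d+1}}\big]\Big).
\]
\item[(c)] Let $d\geq2$, and assume the randomized exponential time hypothesis. There is $\delta>0$ such that no algorithm meets the tolerance for all models with work
\[
\mathcal{O}\Big(\exp\big(\delta\big[(\log d_y)^d+T/\log T\big]\big)\Big).
\]
\end{enumerate}
\end{Corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:upper}, with $\kappa=A$ in (b). For (c), take a model $G$ from the proof of Theorem~\ref{thm:lower}(b) and replace it with $A^2$ copies of $G/A$. This is an isometric embedding, so the EIG is unchanged. The new model is a large-data model with $d_y=14mA^2$. It satisfies $(\log d_y)^d\leq Cm$, and $d_y=e^{o(m)}$ because $d\geq2$. The argument for Theorem~\ref{thm:lower} now applies.
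\end{proof}

In particular, let $d\geq2$ and $\epsilon>0$. Under the hypothesis, no method has an error bound of the form $\exp(-c(\log N)^{1+\epsilon})$, with work polynomial in $N$ and $d_y$, for all large-data models. This includes rates of the form $N^{-c\log N}$, whatever importance sampling or point set is used. By (a), such a bound does hold for stably identifiable models, with $\epsilon=1/d$.

\section{Conclusion}\label{sec:conclusion}

We showed that the EIG of an analytic model can be computed with error $\exp(-c(\log W)^{1+1/d})$ after work $W$, for any number of observations and a bounded signal-to-noise ratio. The number of parameters alone sets this rate. Under the randomized exponential time hypothesis, it cannot be improved. The obstruction lies in processing the model values, since few of them suffice to determine the EIG. In the large-data limit, stable identifiability preserves the rate at a polynomial price, while general models with two or more parameters incur a quasi-polynomial one.

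Our results are asymptotic worst-case statements. We have not optimized the constants or tested the estimator numerically. The factor $\log\log\kappa$ in Theorem~\ref{thm:upper} has no counterpart in the lower bound. It also remains open whether $T/\log T$ in Corollary~\ref{cor:large}(c) can be replaced with $T$, which would rule out arbitrarily high algebraic orders with polynomial constants. Finally, the optimal exponent for Gaussian priors is not determined here.

\appendix

\section{Compression of the model}\label{app:compress}
\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $E_\varrho$ be the closed Bernstein ellipse of $[0,1]$ with parameter $\varrho$. Choose $\varrho>1$ and $\eta'>0$ such that $\Omega_{2\eta'}\subset E_\varrho^d\subset E_{\varrho^2}^d\subset\Omega_\eta$. Expand $G=\sum_\alpha g_\alpha\mathsf{T}_\alpha$, where $\mathsf{T}_\alpha(x)=\prod_i\mathsf{T}_{\alpha_i}(2x_i-1)$. The usual contour estimate~\cite[Chapter 8]{Tre13}, applied in each variable to the vector-valued function $G$, gives
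\[
|g_\alpha|\leq2^dA\varrho^{-2\|\alpha\|_1}.
\]

Let $n$ be a large constant multiple of $L$. A discrete cosine transform on a Chebyshev grid with $n'\geq2n$ points in each direction gives the coefficients with $\|\alpha\|_\infty<n$ up to an aliasing error of at most $CA\varrho^{-2n'}$. With $n'\leq Cn$ and $C(L+\log d_y)$ digits, we obtain dyadic vectors $\tilde g_\alpha$ such that $|\tilde g_\alpha-g_\alpha|\leq\varrho^{-2dn}$. Then $|\tilde g_\alpha|\leq CA\varrho^{-2\|\alpha\|_1}$. The polynomial $\widetilde G=\sum_{\|\alpha\|_\infty<n}\tilde g_\alpha\mathsf{T}_\alpha$ satisfies
\begin{equation}\label{eq:approx}
\sup_{[0,1]^d}|G-\widetilde G|\leq n^d\varrho^{-2dn}+CA\varrho^{-2n}\leq\frac{\TOL}{32A}.
\end{equation}

List the indices by increasing $\|\alpha\|_\infty$. Apply the Gram--Schmidt process to the vectors $\tilde g_\alpha$ in this order, skipping dependent ones. This gives orthonormal vectors $o_1,\ldots,o_s$; if $\widetilde G=0$, take any one unit vector. Set $P_j=o_j\cdot\widetilde G$. Then $\EIG(P)=\EIG(\widetilde G)$, and (a) follows from~\eqref{eq:approx} and Lemma~\ref{lem:stable}.

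The first $j-1$ coefficient vectors are orthogonal to $o_j$. Every later index satisfies $(\|\alpha\|_\infty+1)^d\geq j$. Since $|\mathsf{T}_\alpha|\leq\varrho^{\|\alpha\|_1}$ on $E_\varrho^d$, we have there
\[
|P_j|\leq CA\sum_{\|\alpha\|_\infty\geq j^{1/d}-1}\varrho^{-\|\alpha\|_1}\leq CAe^{-c_0j^{1/d}}.
\]
Cauchy's estimate gives (b). By (b) and Assumption~\ref{asu:ident},
\[
|P_j(x)-P_j(x')|\leq C\kappa e^{-c_0j^{1/d}}\max\{1,|G(x)-G(x')|\}.
\]
By~\eqref{eq:approx}, $|G(x)-G(x')|\leq|P(x)-P(x')|+1$. Together with the trivial bound $|P_j(x)-P_j(x')|\leq|P(x)-P(x')|$, this gives (c).

The vectors $\tilde g_\alpha$ and their Gram matrix are computed with work $d_y(L+\log d_y)^C$. Exact rational elimination on this $n^d\times n^d$ matrix takes polynomial time. It expresses each coefficient of $P$ as a rational number divided by the square root of a rational number, which we then evaluate to $\ell$ digits.
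\end{proof}

\section{Zero-free region of the inner integral}\label{app:holo}
\begin{proof}[Proof of Lemma~\ref{lem:holo}]
Note that $H\geq\max\{1,|z|\}$. By Lemma~\ref{lem:compress}(b), $|u|\leq1$ whenever $\|x-\theta\|_\infty\leq c/A$. Hence,
\[
(c/A)^de^{-|z|-\frac12}\leq J(\theta,z)\leq e^{\frac12|z|^2},
\]
which gives $|F(\theta,z)|\leq CH$. Let $\langle\cdot\rangle$ denote the mean over $x$ with respect to the posterior density $\exp(-z\cdot u-\frac12|u|^2)/J(\theta,z)$. Then
\begin{equation}\label{eq:posterior}
\langle e^{|u|}\rangle\leq\frac{e^{\frac12(|z|+1)^2}}{J(\theta,z)}\leq e^{CH}.
\end{equation}

Let $v=P(\theta+\omega)-P(\theta)$. For small $c_1$, Lemma~\ref{lem:compress}(b) gives $|v_j|\leq Cc_1e^{-c_0j^{1/d}}/H\leq\beta_j$ and $|v|\leq Cc_1/H$. The perturbation changes the exponent in~\eqref{eq:eig} by
\[
\Delta=-\zeta\cdot(u+v)-(z+u)\cdot v-\tfrac12v\cdot v .
\]
By Lemma~\ref{lem:compress}(c), $|\zeta\cdot(u+v)|\leq(2+|u|)\,c_1/H$. Thus, $|\Delta|\leq\varepsilon(1+|u|/H)$ with $\varepsilon=Cc_1\leq1$. Jensen's inequality and~\eqref{eq:posterior} yield
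\[
\left|\frac{J(\theta+\omega,z+\zeta)}{J(\theta,z)}-1\right|\leq\langle e^{|\Delta|}\rangle-1\leq e^\varepsilon\langle e^{|u|}\rangle^{\varepsilon/H}-1\leq e^{C\varepsilon}-1 .
\]
This is at most $1/2$ for small $c_1$.
\end{proof}

\section{Taylor polynomial of the EIG}\label{app:taylor}
\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $\Lambda_t(z)$ be the function in~\eqref{eq:eig2} for the pair~\eqref{eq:family}. For fixed real $z$, it is entire in $t\in\mathbb{C}^3$. Since $|V|\leq Cm^2$ on $\mathbb{R}^d$, we have $|\Lambda_t(z)-1|\leq1/2$ on the polydisc
\[
\|t\|_\infty\leq r_z\coloneqq\frac{c}{m^2(1+|z|)}.
\]
There, $\psi_z(t)=\Lambda_t(z)\log\Lambda_t(z)$ is holomorphic and bounded by $2$. Let $\psi_{z,k}$ be its homogeneous Taylor part of degree $k$. With $q=\|t\|_\infty/r_z$, Cauchy's estimate gives $|\psi_{z,k}(t)|\leq2q^k$ for all $t\in\mathbb{C}^3$. We may therefore define
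\[
\Pi(t)=\frac12\int G_t\cdot G_t\,p_t\di x-\sum_{k<2K}\E[\psi_{Z,k}(t)].
\]
The first term is a polynomial of degree at most three.

Now let $t$ be real with $\|t\|_\infty\leq cm^{-2}$. Then $p_t$ is a probability density and $|G_t|\leq1$. Thus, $|\log\Lambda_t(z)|\leq|z|+\frac12$ and $|\Lambda_t(z)\log\Lambda_t(z)|\leq e^{2|z|+1}$ for all real $z$. If $q\leq1/2$, the Taylor series converges, and its terms of degree at least $2K$ sum to at most $4q^{2K}$ in modulus. If $q>1/2$, then $\sum_{k<2K}2q^k\leq4(2q)^{2K}$ and $(2q)^{2K}\geq1$. In both cases,
\[
\Big|\Lambda_t(z)\log\Lambda_t(z)-\sum_{k<2K}\psi_{z,k}(t)\Big|\leq\big(4+e^{2|z|+1}\big)(2q)^{2K}.
\]
We have $(1+|z|)^{2K}\leq(2K)!\,e^{1+|z|}$ and $\E[e^{3|Z|}]\leq\E[e^{3|Z_1|}]^{14m}\leq C^m$. Taking expectations and using~\eqref{eq:eig2} gives
\[
|\EIG(G_t,p_t)-\Pi(t)|\leq C^m(2K)!\,\big(Cm^2\|t\|_\infty\big)^{2K}\leq m^{Cm}\|t\|_\infty^{2K}.
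\]

It remains to compute $\mathcal{L}(\Pi)$. The first term of $\Pi$ does not contribute, because $K>3$. For $t=(\lambda,\ii\lambda,\epsilon)$, we have $G_t=\lambda V$. By~\eqref{eq:leading},
\[
\Lambda_t(z)=B_0(\lambda)+\epsilon B_1(\lambda),\qquad B_0(\lambda)=1+\mathcal{O}(\lambda),\qquad B_1(\lambda)=\lambda^8f(z)+\mathcal{O}(\lambda^9).
\]
The $m$th derivative of $x\log x$ is $(-1)^m(m-2)!\,x^{1-m}$. The coefficient of $\epsilon^m$ in $\psi_z(\lambda,\ii\lambda,\epsilon)$ is therefore
\[
\frac{(-1)^m}{m(m-1)}\,\frac{B_1(\lambda)^m}{B_0(\lambda)^{m-1}}=\frac{(-1)^m}{m(m-1)}\,\lambda^{8m}f(z)^m+\mathcal{O}(\lambda^{8m+1}).
\]
By Lemma~\ref{lem:moment},
\[
\mathcal{L}(\Pi)=\frac{(-1)^{m+1}}{m(m-1)}\,\E[f(Z)^m]=(-1)^{m+1}\,16^m\,(m-2)!\;\#\varphi .\qedhere
\]
\end{proof}

\end{document}
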